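# Kernels and Operators for Which H-Resolvent Iterations Always Converge in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

We study the iteration of the resolvents $(H+\lambda M)^{-1}H$ of general $H$-monotone mappings, first with a constant step size. For a continuous, strictly monotone, coercive kernel $H$ on $\mathbb R^n$, we prove that all orbits converge for every $M$ with a zero if and only if $H$ is a gradient. For a maximal monotone $M$ on $\mathbb R^n$ with a zero, we prove that all orbits converge for every sequence of uniformly strongly monotone, uniformly Lipschitz kernels if and only if $M$ is cyclically quasimonotone. The orbits then have finite length. The second result fails in $\ell_2$. As an application, we show that descent sequences in the sense of Attouch, Bolte and Svaiter converge for every proper, lower semicontinuous, convex function on $\mathbb R^n$ with a minimizer, without a Kurdyka–Łojasiewicz assumption.

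## 1. Introduction

Let $E$ be a real Banach space of dimension at least two, with dual $E^*$. A mapping $M:E\to2^{E^*}$ is *monotone* if $\langle x-y,x^*-y^*\rangle\ge0$ whenever $x^*\in Mx$ and $y^*\in My$. It is *strictly monotone* if this quantity is positive for $x\ne y$, and *$\mu$-strongly monotone* if it is at least $\mu\|x-y\|^2$, where $\mu>0$. The *Bregman distance* of a Gâteaux differentiable convex function $h$ is

$$D_h(x,y)=h(x)-h(y)-\langle x-y,\nabla h(y)\rangle. \tag{1.1}$$

**Definition 1.1.** A *kernel* is a strictly monotone, norm-to-weak\* continuous mapping $H:E\to E^*$. It is a *gradient* if $H=\nabla h$ for some Gâteaux differentiable convex function $h$. It is *coercive* if $\|Hx\|\to\infty$ as $\|x\|\to\infty$.

**Definition 1.2** (see [1, 2]). Let $H$ be a kernel. A monotone mapping $M$ is *general $H$-monotone* if $(H+\lambda M)E=E^*$ for all $\lambda>0$. Its *resolvents* are the single-valued mappings

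$$T_\lambda^M=(H+\lambda M)^{-1}H. \tag{1.2}$$

Their fixed points are the zeros of $M$. A resolvent of the normal cone $N_U$ of a convex set $U$ is called the *$H$-projection* onto $U$.

**Definition 1.3** (see [3]). A mapping $M$ is *cyclically quasimonotone* if there are no points $z_0,\dots,z_N=z_0$ and $v_k\in Mz_k$ such that

$$\langle z_{k-1}-z_k,v_k\rangle>0,\qquad k=1,\dots,N. \tag{1.3}$$

The subdifferential of a convex function $f$ has this property, because (1.3) would give $f(z_{k-1})>f(z_k)$ for every $k$.

We are concerned with the scheme

$$x_k=(H_k+\lambda_kM)^{-1}H_kx_{k-1},\qquad k\ge1. \tag{1.4}$$

When $H_k$ is the identity of a Hilbert space, this is the proximal point algorithm [4]. When $H_k$ is a fixed gradient, it is the Bregman proximal method [5, 6].

In [7], Li, Huang and O'Regan applied hybrid projection methods to resolvents with general kernels. In [8, Theorem 4.3], Shehu treated two general $H$-monotone mappings together with a system of equilibrium problems. The proof shows that $T^M_\lambda$ does not increase the Bregman distance of $\|\cdot\|^2$ to a zero of $M$. For this, $H$ is assumed to be $\beta$-Lipschitz, $M$ to be $r$-strongly monotone, and $\lambda r/\beta$ to be sufficiently large. None of these conditions is needed when $H$ is the duality mapping [8, Theorem 4.4].

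In [9], Bauschke, Wang and Yao proved convergence of (1.4) for $M=I$ and a fixed linear kernel in a Hilbert space. They asked for a general convergence theory for such iterations. In [10], Bùi and Combettes obtained convergence for broad classes of kernels by adding a projection onto a half-space to each step. For variable linear kernels, convergence of the iterates is usually proved under a summability condition on the changes of the kernel [11, 12]. For minimization problems it can also be proved under a Kurdyka–Łojasiewicz inequality [13].

The purpose of this paper is to answer the question of [9] in $\mathbb R^n$ in two senses.

**(A) Which kernels work for every operator?** A coercive kernel on $\mathbb R^n$ makes (1.4) with constant step size converge for every general $H$-monotone $M$ with a zero exactly when it is a gradient (Theorem 3.3). Every other kernel, on any Banach space, has divergent orbits for some strongly monotone $M$. If it is $C^1$, it has chaotic ones (Theorem 3.2).

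**(B) Which operators work for every choice of kernels?** Let $M$ be maximal monotone on $\mathbb R^n$ and have a zero, and let $\sum\lambda_k=\infty$. Then (1.4) always converges, for all sequences of uniformly strongly monotone and uniformly Lipschitz kernels, exactly when $M$ is cyclically quasimonotone (Theorem 3.6). No symmetry of the kernels and no relation between successive kernels is required.

The proof of (B) rests on a length bound for approximate projections onto shrinking convex sets (Theorem 3.5). For exact projections, such a bound follows from the theory of self-contracted curves of Manselli and Pucci [14] and Daniilidis et al. [15]. Stepanov and Teplitskaya [16] extended that theory to any fixed norm. Here the steps need only be within a constant factor of the shortest ones, and the sequence need not be self-contracted. A related relaxation of self-contractedness is known to allow infinite length [17].

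## 2. Preliminaries

We identify $\mathbb R^n$ with its dual and write $d(x,K)$ for the Euclidean distance from $x$ to $K$. The following facts are classical.

**Lemma 2.1** (see [18, Chapter 12]). *Let $G:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and let $A$ be maximal monotone on $\mathbb R^n$. Then:*

(i) *the graph of $A$ is closed, and $G+A$ is maximal monotone;*

(ii) *$A$ is onto if it is strongly monotone or has bounded domain;*

(iii) *$(I+G)^{-1}$ is everywhere defined, monotone and $1$-Lipschitz.*

A general $H$-monotone mapping is maximal monotone. Indeed, let $(x,x^*)$ be monotonically related to its graph, and solve $Hy+y^*=Hx+x^*$ with $y^*\in My$. Then $\langle x-y,Hx-Hy\rangle\le0$, so $x=y$ and $x^*=y^*$.

For a two-dimensional subspace $P$ of $E$, define $H_P:P\to P^*$ by $H_Px=(Hx)|_P$. This mapping is continuous and strictly monotone.

**Lemma 2.2.** *Let $A:P\to2^{P^*}$ be maximal monotone, and either strongly monotone or with bounded domain. Put*

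$$Mx=\{x^*\in E^*:x^*|_P\in Ax\}\quad(x\in P),\qquad Mx=\emptyset\quad(x\notin P). \tag{2.1}$$

*Then $M$ is general $H$-monotone, has the same zeros as $A$, and is strongly monotone if $A$ is. On $P$ we have $T_\lambda^M=(H_P+\lambda A)^{-1}H_P$.*

*Proof.* The inclusion $x^*\in Hy+\lambda My$ holds if and only if $y\in P$ and $x^*|_P\in H_Py+\lambda Ay$. The mapping $H_P+\lambda A$ is onto by Lemma 2.1. The remaining claims are immediate from (2.1). $\square$

When $P$ is identified with $\mathbb C$, we write $|\cdot|$ for the modulus and identify $P^*$ with $\mathbb C$ through $\langle z,w\rangle=\operatorname{Re}(z\bar w)$.

## 3. Main Results

A kernel need not be locally Lipschitz. To find a point at which its asymmetry is visible, we use Minty's parametrization, as in [19].

**Lemma 3.1.** *Let $H$ be a kernel on $E$ which is not a gradient. There are a two-dimensional subspace $P$, a linear identification of $P$ with $\mathbb C$, and a point $p\in P$ at which $H_P$ is differentiable, with invertible derivative*

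$$Bz=(s+i)z+Rz. \tag{3.1}$$

*Here $s\ge0$, $R$ is real-linear, and either $R=0$, or $s=0$ and $\|R\|\le1/4$.*

*Proof.* Put $h(x)=\int_0^1\langle x,H(tx)\rangle\,dt$. If every $H_P$ were a gradient, it would be the gradient of $h|_P$. Any two vectors lie in a common $P$, so we would have $\nabla h=H$, with $h$ convex. Hence some $H_P$ is not a gradient.

Identify this $P$ with $\mathbb R^2$ and let $\Phi=(I+H_P)^{-1}$. This is a monotone Lipschitz homeomorphism. Suppose that $D\Phi$ is symmetric almost everywhere. Then $\Phi=\nabla g$ for a convex function $g$, so $I+H_P=\nabla g^*$. This makes $H_P$ a gradient, a contradiction.

Thus $D\Phi(z)$ exists and is not symmetric at some point $z$. A monotone $2\times2$ matrix can be written as $S+\kappa i$, with $S$ symmetric and positive semidefinite and $i$ the rotation by a right angle. Its determinant is $\det S+\kappa^2$, so it is invertible if $\kappa\ne0$. It follows that $H_P$ is differentiable at $p=\Phi z$, with derivative $B=D\Phi(z)^{-1}-I$. This matrix is monotone and not symmetric, so $B=S+\kappa i$ with $\kappa\neq0$, and $B$ is invertible.

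A change of basis $L$ replaces $S$ by $L^TSL$ and $\kappa$ by $\kappa\det L$. If $S$ is invertible, we can make it scalar and make $\kappa=1$. Otherwise, rotate so that $S=\operatorname{diag}(\sigma,0)$, and take $L=\operatorname{diag}(t,1/(\kappa t))$ with $t$ small. $\square$

**Theorem 3.2.** *Let $H$ be a kernel on a real Banach space $E$ which is not a gradient, and let $P$ and $p$ be as in Lemma 3.1.*

(a) *Let $0<a\le b$. There are a strongly monotone, general $H$-monotone mapping $M$ with $M^{-1}0=\{p\}$ and constants $r>0$, $C\ge\theta>1$ such that $T_\lambda^MP\subset P$ and*

$$\theta|x-p|\le|T^M_\lambda x-p|\le C|x-p|\qquad(x\in P,\ |x-p|\le r,\ a\le\lambda\le b). \tag{3.2}$$

*No sequence $x_k=T^M_{\lambda_k}x_{k-1}$ with $\lambda_k\in[a,b]$ and $x_0\in P\setminus\{p\}$ converges, even weakly.*

(b) *There are compact segments $U_1,\dots,U_m$ with intersection $\{p\}$ such that the cyclic $H$-projections onto them diverge from every starting point in $U_m\setminus\{p\}$.*

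(c) *Suppose that $H$ is $C^1$, and let $\lambda>0$. Let $\varphi$ be the time-one map of a smooth time-dependent vector field with compact support in the open unit disc $\mathbb D$. There are a strongly monotone, general $H$-monotone $M$ with a zero, an integer $N$, and an affine injection $\iota:\mathbb D\to E$ such that*

$$(T_\lambda^M)^N\circ\iota=\iota\circ\varphi. \tag{3.3}$$

*Proof.* (a) Put $\eta=1/(4+4s)$, $\omega=-\eta-i$ and $\tau=\eta/(2b)$. Define $Az=\tau B(\omega z)$. Since $|\omega|\le2$,

$$\langle z,Az\rangle\ge\tau\left(1-s\eta-\tfrac14|\omega|\right)|z|^2\ge\tfrac\tau4|z|^2. \tag{3.4}$$

Let $M$ be obtained from $x\mapsto A(x-p)$ by Lemma 2.2. For $x=p+u\in P$ and $T_\lambda^Mx=p+w$, we have

$$H_P(p+u)=H_P(p+w)+\lambda Aw. \tag{3.5}$$

Subtract $H_Pp$ and pair with $w$. Monotonicity and (3.4) give

$$\tfrac{a\tau}4|w|\le|H_P(p+u)-H_Pp|.$$

Thus $|w|\le C|u|$ for small $u$. We may now linearize (3.5) and apply $B^{-1}$, obtaining

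$$u=(1+\lambda\tau\omega)w+o(|u|)\qquad(u\to0),$$

uniformly for $\lambda\in[a,b]$. For $0<t\le\eta/2$,

$$|1+t\omega|^2=1-2t\eta+t^2(1+\eta^2)\le1-t\eta.$$

Hence $|1+\lambda\tau\omega|^2\le1-a\tau\eta$, and (3.2) follows.

If $w=0$ in (3.5), then $u=0$. So an orbit starting in $P\setminus\{p\}$ remains there. If it converges weakly, it converges in norm, and (3.5) shows that its limit is $p$. This contradicts (3.2).

(b) Put $\rho=\|R\|$. Choose $m\ge2$ such that $\alpha=\pi/m$ satisfies

$$s\cos\alpha+\sin\alpha-\rho>s+\rho.$$

Any large $m$ will do if $R=0$, and $m=2$ will do otherwise. Fix $\varepsilon>0$ smaller than half the difference of the two sides. Choose $r>0$ such that $|H_P(p+z)-H_Pp-Bz|\le\varepsilon|z|$ for $|z|\le r$. Put $e_j=e^{ij\alpha}$ and $U_j=p+[-r,r]e_j$, so that $U_0=U_m$.

By Lemma 2.2 the $H$-projections onto these segments exist. Let $p+te_j$ be the $H$-projection of $p+t'e_{j-1}\in U_{j-1}$ onto $U_j$. If $|t|<r$, then

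$$\langle e_j,H_P(p+te_j)-H_P(p+t'e_{j-1})\rangle=0,$$

and therefore

$$(s+\rho+\varepsilon)|t|\ge(s\cos\alpha+\sin\alpha-\rho-\varepsilon)|t'|.$$

Thus $|t|\ge|t'|$, and this also holds if $|t|=r$. The distance to $p$ never decreases, while $p$ is the only possible limit.

(c) We insert small perturbations along a long periodic orbit, a device familiar from the construction of universal maps [20]. Use coordinates on $P$ centred at $p$. By (3.1), there is $t_0>0$ such that

$$\langle z,B((e^{-it}-1)z)\rangle\ge\left(\sin t-s(1-\cos t)-\tfrac t4\right)|z|^2\ge\tfrac{t_0}4|z|^2 \tag{3.6}$$

for $t\in[t_0/2,t_0]$. Put $\varepsilon=\min\{1/2,\ t_0/(8\|B\|+24)\}$. Choose a closed disc $U$ centred at $0$ on which $\|DH_P-B\|\le\varepsilon$.

Let $N$ be a large prime. Subdividing the flow gives $\varphi^{-1}=\psi_{N-1}\circ\dots\circ\psi_0$, where each $\psi_j$ is a diffeomorphism with compact support in $\mathbb D$ and $\|D\psi_j-I\|\le\varepsilon$. We can also choose $\zeta=e^{-it}$ of order $N$ with $t\in[t_0/2,t_0]$.

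Fix an interior point $z_0\ne0$ of $U$, and put $\iota_j(z)=\zeta^j(z_0+\delta z)$. For small $\delta>0$, the discs $\iota_j(\mathbb D)$, $0\le j<N$, are disjoint and lie in $U\setminus\{0\}$. Let $\psi$ equal $\iota_j\psi_j\iota_j^{-1}$ on the $j$th disc and the identity elsewhere. Put $G=\zeta\psi$. Then $G$ is a diffeomorphism of $U$ fixing $0$, and $G\iota_j=\iota_{j+1}\psi_j$. Consequently $G^N\iota_0=\iota_0\varphi^{-1}$.

Define $A=\lambda^{-1}(H_P\circ G-H_P)$ on $U$. Since $\|D\psi-I\|\le\varepsilon$, for $x,y\in U$ we have

$$|\lambda(Ax-Ay)-B((\zeta-1)(x-y))|\le(\|B\|+3)\varepsilon|x-y|\le\tfrac{t_0}8|x-y|.$$

By (3.6), $A$ is strongly monotone. It is also continuous on $U$, so $A+N_U$ is maximal monotone. It has the zero $0$. Let $M$ be obtained from it by Lemma 2.2. The identity $H_PGx=H_Px+\lambda Ax$ shows that $T_\lambda^M=G^{-1}$ on $U$. Hence (3.3) holds with $\iota=\iota_0$. $\square$

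By Smale's theorem [21], every compactly supported smooth diffeomorphism of $\mathbb D$ is allowed in (c). This includes those with horseshoes.

**Theorem 3.3.** *For a kernel $H$ on a real Banach space $E$, the following are equivalent.*

(i) *$H$ is a gradient.*

(ii) *For every general $H$-monotone $M$ and every zero $p$ of $M$, there is a strictly convex, Gâteaux differentiable function $g$ such that $D_g(p,T_1^Mx)\le D_g(p,x)$ for all $x\in E$.*

*If $E=\mathbb R^n$ and $H$ is coercive, they are also equivalent to each of the following.*

(iii) *Let $M_1,\dots,M_m$ be general $H$-monotone with a common zero, and let $\inf\lambda_k>0$. Every sequence $x_k=T_{\lambda_k}^{M_{j(k)}}x_{k-1}$, where $j(k)\equiv k\pmod m$, converges to a common zero.*

(iv) *All orbits of $T_1^M$ converge whenever $M$ is strongly monotone and general $H$-monotone.*

(v) *Cyclic $H$-projections onto finitely many compact segments with a common point always converge.*

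*Proof.* The implications from (i) are the classical arguments of [5, 6], which we include for completeness. Let $H=\nabla h$, and note that $h$ is strictly convex. For $y=T_\lambda^Mx$ and $p\in M^{-1}0$,

$$D_h(p,x)-D_h(p,y)-D_h(y,x)=\langle y-p,Hx-Hy\rangle\ge0. \tag{3.7}$$

This gives (ii).

In the setting of (iii), let $p$ be a common zero. By (3.7), $D_h(p,x_k)$ is nonincreasing and $D_h(x_k,x_{k-1})\to0$. Convexity gives

$$\langle z-p,Hx\rangle\le D_h(p,x)+h(z)-h(p)$$

for every $z$. Taking the supremum over $\|z-p\|\le1$ shows that $\{Hx_k\}$ is bounded, and hence so is $\{x_k\}$.

The function $D_h$ is continuous and vanishes only on the diagonal. Therefore $x_k-x_{k-1}\to0$, and the elements $(Hx_{k-1}-Hx_k)/\lambda_k$ of $M_{j(k)}x_k$ tend to zero. Any cluster point $q$ is thus a common zero. The sequence $D_h(q,x_k)$ is nonincreasing and has a subsequence tending to zero, so $x_k\to q$. This proves (iii). Both (iv) and (v) are special cases of (iii).

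Now suppose that $H$ is not a gradient. Theorem 3.2 shows that (iv) and (v) fail. To see that (ii) fails, take $M$ from Theorem 3.2(a) with $a=b=1$, and suppose that $g$ exists. On $P$, the function $D_g(p,\cdot)$ is continuous and vanishes only at $p$. It therefore has a positive minimum $\sigma$ on the annulus $r\le|x-p|\le Cr$. Choose $x_0\in P$ with $0<|x_0-p|<r$ and $D_g(p,x_0)<\sigma$. By (3.2), its orbit enters the annulus, a contradiction. $\square$

In particular, for any kernel other than a gradient, the resolvent estimate in the proof of [8, Theorem 4.3] fails without a restriction such as the lower bound on $\lambda r$. No other Bregman distance repairs it.

We turn to (B). Consider points $x_0,\dots,x_N\in\mathbb R^n$ and affine functions $\ell_k(x)=\langle x,g_k\rangle-b_k$, $1\le k\le N$, with $\|g_k\|=1$. Assume that, for some $c\in(0,1]$,

$$\ell_k(x_{k-1})\ge c\|x_k-x_{k-1}\|,\qquad \ell_k(x_j)\le0\quad(k\le j\le N). \tag{3.8}$$

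For an interval of indices $I=\{a,\dots,b\}$, define its *length* and *depth* by

$$L(I)=\sum_{k\in I}\|x_k-x_{k-1}\|,\qquad D(I)=\max\{\ell_k(x_i):k\in I,\ a-1\le i\le b\}.$$

Both are nonnegative, and we set both to zero if $I$ is empty.

The next lemma compares length with depth. Averaging over directions goes back to [14], and induction on dimension is also used in [16]. Here we average over positive combinations of the normals $g_k$.

**Lemma 3.4.** *For every $m\ge0$ there are $\gamma_m,\varepsilon_m\in(0,1)$, depending only on $m$ and $c$, with the following property. If (3.8) holds and all $g_k$, $k\in I$, lie within distance $\varepsilon_m$ of a subspace $V$ of dimension at most $m$, then*

$$D(I)\ge\gamma_mL(I). \tag{3.9}$$

*Proof.* For $m=0$, take $\varepsilon_0=1/2$ and $\gamma_0=c/2$. The hypothesis then forces $I$ to be empty. For $m\ge1$, put

$$\varepsilon=\varepsilon_{m-1},\qquad\gamma=\tfrac12\min\{\gamma_{m-1},c\},\qquad\delta=\frac\gamma{2m},\qquad\nu=\Big(\frac{\delta\varepsilon}{12}\Big)^m,$$

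$$\varepsilon_m=\frac{\gamma\nu}{48},\qquad\gamma_m=\frac{\gamma\nu}{24}.$$

Note that $\varepsilon_m\le\varepsilon/2$. Write $L=L(I)$, and assume $L>0$.

*Step 1: division into blocks.* Call an interval *thin* if its normals lie within $\varepsilon$ of some subspace of dimension at most $m-1$. Working from left to right, divide $I$ into shortest possible non-thin intervals $I_1,\dots,I_r$ and a thin, possibly empty, remainder $I_*$.

If $L(I_*)\ge L/2$, the induction hypothesis gives (3.9). We may therefore assume that the lengths $L_s=L(I_s)$ satisfy $\sum_sL_s\ge L/2$. In particular $I$ is not thin, so $\dim V=m$.

Removing the last index of $I_s$ leaves a thin interval. If the last step has length $t$, the induction hypothesis and (3.8) give

$$D(I_s)\ge\max\{\gamma_{m-1}(L_s-t),\,ct\}\ge\gamma L_s.$$

Choose $k_1\in I_s$ and a point $y_s=x_i$, with $\min I_s-1\le i\le\max I_s$, such that $\ell_{k_1}(y_s)\ge\gamma L_s$.

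*Step 2: a large set of directions for each block.* Let $\Pi$ be the orthogonal projection onto $V$. Since $I_s$ is not thin, we can choose $k_2,\dots,k_m\in I_s$ successively so that $g_{k_j}$ is at distance greater than $\varepsilon$ from the span of $\Pi g_{k_1},\dots,\Pi g_{k_{j-1}}$. Then $\Pi g_{k_j}$ is at distance at least $\varepsilon/2$ from that span. Also $\|\Pi g_{k_1}\|\ge\varepsilon/2$. The parallelepiped

$$\Theta_s=\Big\{\sum_{j=1}^mt_j\Pi g_{k_j}:1\le t_1\le2,\ 0\le t_2,\dots,t_m\le\delta\Big\}$$

therefore has $m$-dimensional volume at least $(\delta\varepsilon/2)^m$. Since $\sum t_j\le3$, all these sets lie in one cube in $V$ of volume $6^m$. Averaging over this cube, we find $\theta\in V$ such that

$$\sum_{s:\,\theta\in\Theta_s}L_s\ge\frac{\nu L}2. \tag{3.10}$$

For each $s$ in this sum, let $t_1,\dots,t_m$ be the coefficients of $\theta$ in $\Theta_s$, and put $\psi_s=\sum_jt_j\ell_{k_j}$. The gradient of this affine function is within $3\varepsilon_m$ of $\theta$. For $k\in I_s$ we have

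$$\ell_k(y_s)\ge\ell_k(x_{k-1})-\|y_s-x_{k-1}\|\ge-L_s.$$

Together with (3.8), this gives

$$\psi_s(y_s)\ge(\gamma-m\delta)L_s=\tfrac\gamma2L_s,\qquad\psi_s(y_{s'})\le0\quad(s'>s). \tag{3.11}$$

*Step 3: telescoping.* Let $s_1<\dots<s_q$ be the indices in (3.10). For $1\le j<q$, (3.11) yields

$$\langle y_{s_j}-y_{s_{j+1}},\theta\rangle\ge\tfrac\gamma2L_{s_j}-3\varepsilon_m\|y_{s_j}-y_{s_{j+1}}\|.$$

The points $y_{s_j}$ occur in order along the path, so these distances sum to at most $L$. Hence

$$\begin{aligned}\psi_{s_q}(y_{s_1})&\ge\psi_{s_q}(y_{s_q})+\langle y_{s_1}-y_{s_q},\theta\rangle-3\varepsilon_mL\\&\ge\tfrac\gamma2\sum_{j=1}^qL_{s_j}-6\varepsilon_mL\ \ge\ \tfrac{\gamma\nu}8L.\end{aligned}$$

The left side is at most $3D(I)$, and (3.9) follows. $\square$

**Theorem 3.5.** *For every $n\ge1$ and $c\in(0,1]$ there is a constant $C(n,c)$ with the following property. Let $K_1\supset K_2\supset\cdots$ be closed convex subsets of $\mathbb R^n$ containing a point $p$. Suppose that $x_0\in\mathbb R^n$ and*

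$$x_k\in K_k,\qquad c\|x_k-x_{k-1}\|\le d(x_{k-1},K_k),\qquad k\ge1. \tag{3.12}$$

*Then*

$$\sum_{k=1}^\infty\|x_k-x_{k-1}\|\le C(n,c)\|x_0-p\|. \tag{3.13}$$

*Proof.* We may take $p=0$, delete steps of length zero, and consider a finite sequence $x_0,\dots,x_N$ with $N\ge1$. Then $x_0\ne0$.

Let $q_k$ be the nearest point of $K_k$ to $x_{k-1}$. Put $g_k=(x_{k-1}-q_k)/\|x_{k-1}-q_k\|$ and $\ell_k(x)=\langle x-q_k,g_k\rangle$. Then (3.8) holds, and $b_k=-\ell_k(0)\ge0$. Lemma 3.4 with $V=\mathbb R^n$ gives $D(I)\ge\gamma L(I)$ for every $I$, where $\gamma=\gamma_n\le c$. Since $\ell_k(x_i)\le\|x_i-x_k\|$,

$$\sum_{k=1}^N\|x_k-x_{k-1}\|\le\frac2\gamma\max_k\|x_k\|. \tag{3.14}$$

It remains to bound this maximum. By (3.12), $\|x_k\|\le2\|x_{k-1}\|/c$. Put $R_j=(4/\gamma)^j\|x_0\|$. Let $\tau_j$ be the first index at which $\|x_k\|\ge R_j$, and suppose that $\tau_0,\dots,\tau_J$ exist. We have $\|x_{\tau_{j-1}}\|\le2R_{j-1}/c\le R_j/2$. Thus the interval $\{\tau_{j-1}+1,\dots,\tau_j\}$ has length at least $R_j/2$. Consequently there are indices

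$$\tau_{j-1}\le i_j<k_j\le\tau_j\qquad\text{with}\qquad\ell_{k_j}(x_{i_j})\ge\gamma R_j/2.$$

Put $u_j=x_{i_j}/R_j$ for $1\le j\le J$. Then

$$\|u_j\|<1,\qquad\langle u_j,g_{k_j}\rangle\ge\gamma/2,\qquad b_{k_j}\le R_j.$$

If $j'>j$, then $i_{j'}\ge k_j$, so (3.8) gives

$$\langle u_{j'},g_{k_j}\rangle\le b_{k_j}/R_{j'}\le\gamma/4.$$

The points $u_j$ of the unit ball are therefore $\gamma/4$-separated. Comparing volumes gives $J\le(1+8/\gamma)^n$. Hence $\max_k\|x_k\|$ is at most $\|x_0\|$ times a constant depending only on $n$ and $c$. Now (3.14) completes the proof. $\square$

**Theorem 3.6.** *Let $M$ be a maximal monotone mapping on $\mathbb R^n$ with $M^{-1}0\ne\emptyset$. The following are equivalent.*

(i) *$M$ is cyclically quasimonotone.*

(ii) *For all $0<\mu\le\beta$, all sequences of $\mu$-strongly monotone, $\beta$-Lipschitz kernels $H_k$, all $\lambda_k>0$ with $\sum\lambda_k=\infty$, and all $x_0$, the sequence (1.4) converges to a zero of $M$.*

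(iii) *The sequence (1.4) converges whenever $\lambda_k=1$ and $\{H_k\}$ is a periodic sequence of symmetric positive definite matrices.*

*When these conditions hold, every sequence in* (ii) *satisfies*

$$\sum_{k=1}^\infty\|x_k-x_{k-1}\|\le C(n,\mu/\beta)\,d(x_0,M^{-1}0). \tag{3.15}$$

*Proof.* Assume (i). The sequence in (ii) is well defined by Lemma 2.1. Put

$$v_k=\lambda_k^{-1}(H_kx_{k-1}-H_kx_k)\in Mx_k.$$

The assumptions on $H_k$ give

$$\lambda_k\|v_k\|\le\beta\|x_k-x_{k-1}\|,\qquad\lambda_k\langle x_{k-1}-x_k,v_k\rangle\ge\mu\|x_k-x_{k-1}\|^2. \tag{3.16}$$

If some step is zero, the current point is a zero of $M$ and the sequence is constant from then on. At every earlier step, $\langle x_{k-1}-x_k,v_k\rangle>0$.

We claim that

$$\langle x_j-x_k,v_k\rangle\le0\qquad(j\ge k). \tag{3.17}$$

It suffices to consider $j>k$ with the steps $k+1,\dots,j$ nonzero. If (3.17) failed, the cycle $x_k,x_{k+1},\dots,x_j,x_k$ would satisfy (1.3), contrary to (i).

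Let $p$ be a zero of $M$. Monotonicity gives $\langle p-x_k,v_k\rangle\le0$. Let $K_k$ be the closed convex hull of $\{p\}\cup\{x_j:j\ge k\}$. For $z\in K_k$, (3.16) and (3.17) imply

$$\|v_k\|\|x_{k-1}-z\|\ge\langle x_{k-1}-x_k,v_k\rangle\ge\frac\mu\beta\|v_k\|\|x_k-x_{k-1}\|.$$

Since $v_k\ne0$ at every nonzero step, (3.12) holds with $c=\mu/\beta$. Theorem 3.5 gives (3.15), so $\{x_k\}$ converges. Moreover, $\sum\lambda_k\|v_k\|<\infty$ by (3.16), so $\liminf\|v_k\|=0$. The graph of $M$ is closed, and hence the limit is a zero. This proves (ii).

Clearly (ii) implies (iii). Finally, suppose that (i) fails, and take a cycle as in (1.3). Put $d_k=z_{k-1}-z_k\ne0$ and

$$H_k=I-\frac{d_kd_k^T}{\|d_k\|^2}+\frac{v_kv_k^T}{\langle d_k,v_k\rangle}.$$

This matrix is symmetric and positive definite, and $H_kd_k=v_k$. Thus $z_k=(H_k+M)^{-1}H_kz_{k-1}$. Repeating these matrices periodically gives a nonconstant periodic sequence, so (iii) fails. $\square$

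**Example 3.7.** Theorem 3.6 fails in infinite dimensions, even for a subdifferential and one fixed linear kernel. On $\ell_2(\mathbb Z)$, define

$$He_k=e_k+2e_{k+1}-2e_{k-1},\qquad f(x)=\sup_{j\ge1}2^{-j}\langle x,He_j\rangle.$$

Then $H$ is bounded and $\langle x,Hx\rangle=\|x\|^2$. The function $f$ is convex, Lipschitz and nonnegative, and $f(0)=0$.

For $k\ge1$ and $0\le t\le1$, put $y_{k,t}=-(e_0+\dots+e_{k-1})-te_k$. At this point, the terms of the supremum with $j=k-1,\,k,\,k+1$ are

$$2^{-k}(2-4t),\qquad2^{-k}(2-t),\qquad2^{-k}t,$$

the first being absent if $k=1$. All other terms are nonpositive. Hence $2^{-k}He_k\in\partial f(y_{k,t})$, and

$$T_1^{\partial f}y_{k,t}=y_{k,\,t+2^{-k}}\qquad(0\le t\le1-2^{-k}).$$

Since $y_{k,1}=y_{k+1,0}$, the orbit of $-e_0$ visits every $y_{k,1}$. It is unbounded, because $\|y_{k,1}\|=\sqrt{k+1}$.

**Remark 3.8.** The necessity of (i) in Theorem 3.6 uses kernels that vary with $k$. We do not characterize the operators for which every fixed kernel works. The constant in (3.13) produced by our proof grows very rapidly with $n$, and we make no claim about its optimal size.

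## 4. Applications

Attouch, Bolte and Svaiter [13] proved convergence of abstract descent sequences under a Kurdyka–Łojasiewicz inequality. Absil, Mahony and Andrews [22] proved a related result for analytic functions. Such an inequality can fail for smooth convex functions, already in the plane [23]. Theorem 3.5 shows that for convex functions on $\mathbb R^n$ it is not needed.

**Theorem 4.1.** *Let $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and suppose that it has a minimizer.*

(a) *Suppose that there are $a,b>0$ and $v_k\in\partial F(x_k)$ such that, for all $k\ge1$,*

$$F(x_k)+a\|x_k-x_{k-1}\|^2\le F(x_{k-1}),\qquad\|v_k\|\le b\|x_k-x_{k-1}\|. \tag{4.1}$$

*Then $\{x_k\}$ has finite length and converges to a minimizer of $F$.*

(b) *Suppose that $F$ is finite and differentiable, that $x_k=x_{k-1}$ whenever $\nabla F(x_{k-1})=0$, and that for some $\sigma\in(0,1]$ and all $k\ge1$,*

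$$F(x_k)\le F(x_{k-1})-\sigma\|\nabla F(x_{k-1})\|\|x_k-x_{k-1}\|. \tag{4.2}$$

*Then $\{x_k\}$ has finite length, and hence converges.*

*Proof.* Put $s_k=\|x_k-x_{k-1}\|$ and $S_k=\{z:F(z)\le F(x_k)\}$. These sets are closed, convex and decreasing, and they contain every minimizer. In (b), the gradient inequality gives $d(x_{k-1},S_k)\ge\sigma s_k$, so Theorem 3.5 applies.

In (a), call $k\ge2$ *good* if $s_k\ge s_{k-1}/2$. If some $s_k$ vanishes, the sequence stops at a minimizer. If only finitely many indices are good, the steps eventually decrease geometrically. So assume that all $s_k$ are positive, and let $k_1<k_2<\cdots$ be the good indices. For good $k$ and $z\in S_k$,

$$as_k^2\le F(x_{k-1})-F(z)\le\|v_{k-1}\|\|x_{k-1}-z\|\le2bs_k\|x_{k-1}-z\|.$$

Put $z_i=x_{k_{i+1}-1}$ for $i\ge0$. For $i\ge1$ we have $z_i\in S_{k_i}$, and

$$\|z_i-z_{i-1}\|\le\sum_{k_i\le k<k_{i+1}}s_k\le2s_{k_i}\le\frac{4b}a\,d(z_{i-1},S_{k_i})\le\frac{4b}a\|z_i-z_{i-1}\|. \tag{4.3}$$

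Theorem 3.5 shows that $\sum\|z_i-z_{i-1}\|<\infty$. By (4.3), $\sum s_k<\infty$.

In every case $\{x_k\}$ converges and $v_k\to0$. Since $\partial F$ has closed graph, the limit is a minimizer. $\square$

**Corollary 4.2.** *Let $f:\mathbb R^n\to\mathbb R$ be convex with $L$-Lipschitz gradient, let $\varphi$ be proper, convex and lower semicontinuous, and suppose that $F=f+\varphi$ has a minimizer. Each of the following schemes generates a sequence of finite length converging to a minimizer of $F$.*

(a) *The variable metric forward–backward method*

$$x_k=(Q_k+\partial\varphi)^{-1}\big(Q_kx_{k-1}-\nabla f(x_{k-1})\big),$$

*where the $Q_k$ are arbitrary matrices, not necessarily symmetric, such that $\|Q_k\|\le\beta$ and $\langle x,Q_kx\rangle\ge\mu\|x\|^2$ for some $\mu>L/2$.*

(b) *When $\varphi$ is separable over $m$ blocks of coordinates, the cyclic block proximal gradient method with fixed step size $t\in(0,2/L)$, where $x_k$ is the point after $k$ sweeps.*

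*Proof.* In (a), put $\Delta=x_k-x_{k-1}$. Then

$$w=-Q_k\Delta-\nabla f(x_{k-1})\in\partial\varphi(x_k).$$

Add the subgradient inequality for $w$ to the estimate

$$f(x_k)\le f(x_{k-1})+\langle\Delta,\nabla f(x_{k-1})\rangle+\tfrac L2\|\Delta\|^2.$$

This gives the first condition of (4.1) with $a=\mu-L/2$. The second holds with $v_k=w+\nabla f(x_k)$ and $b=\beta+L$.

In (b), the same calculation applies to each block, with $Q_k=I/t$. Summing over a sweep gives $a=1/t-L/2$. Every intermediate point of the sweep lies within $\|\Delta\|$ of $x_k$, so we may take $b=1/t+L\sqrt m$. Theorem 4.1 applies in both cases. $\square$

**Remark 4.3.** For minimization in $\mathbb R^n$, Corollary 4.2(a) removes the condition on successive metrics used in [12]. Condition (4.2) holds for an Armijo line search along any directions whose angle with $-\nabla F$ stays bounded away from $\pi/2$. The sufficient decrease assumptions cannot simply be omitted: Bolte and Pauwels [24] showed that exact line search and exact block minimization can fail to converge for smooth convex functions in the plane.

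## References

[1] Y.-P. Fang and N.-J. Huang, "H-monotone operator and resolvent operator technique for variational inclusions," *Applied Mathematics and Computation*, vol. 145, pp. 795–803, 2003.

[2] F.-Q. Xia and N.-J. Huang, "Variational inclusions with a general H-monotone operator in Banach spaces," *Computers & Mathematics with Applications*, vol. 54, pp. 24–30, 2007.

[3] A. Daniilidis and N. Hadjisavvas, "On generalized cyclically monotone operators and proper quasimonotonicity," *Optimization*, vol. 47, pp. 123–135, 2000.

[4] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

[5] L. M. Bregman, "The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming," *USSR Computational Mathematics and Mathematical Physics*, vol. 7, pp. 200–217, 1967.

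[6] J. Eckstein, "Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming," *Mathematics of Operations Research*, vol. 18, pp. 202–226, 1993.

[7] X. Li, N.-J. Huang, and D. O'Regan, "Strong convergence theorems for relatively nonexpansive mappings in Banach spaces with applications," *Computers & Mathematics with Applications*, vol. 60, pp. 1322–1331, 2010.

[8] Y. Shehu, "A new iterative scheme for countable families of weak relatively nonexpansive mappings and system of generalized mixed equilibrium problems," *Abstract and Applied Analysis*, vol. 2010, 2010.

[9] H. H. Bauschke, X. Wang, and L. Yao, "General resolvents for monotone operators: characterization and extension," arXiv:0810.3905, 2008.

[10] M. N. Bùi and P. L. Combettes, "Warped proximal iterations for monotone inclusions," *Journal of Mathematical Analysis and Applications*, vol. 491, Article ID 124315, 2020.

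[11] L. A. Parente, P. A. Lotito, and M. V. Solodov, "A class of inexact variable metric proximal point algorithms," *SIAM Journal on Optimization*, vol. 19, pp. 240–260, 2008.

[12] P. L. Combettes and B. C. Vũ, "Variable metric forward–backward splitting with applications to monotone inclusions in duality," *Optimization*, vol. 63, pp. 1289–1318, 2014.

[13] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Mathematical Programming*, vol. 137, pp. 91–129, 2013.

[14] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata*, vol. 38, pp. 211–227, 1991.

[15] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *Journal of Geometric Analysis*, vol. 25, pp. 1211–1239, 2015.

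[16] E. Stepanov and Y. Teplitskaya, "Self-contracted curves have finite length," *Journal of the London Mathematical Society*, vol. 96, pp. 455–481, 2017.

[17] A. Daniilidis, R. Deville, and E. Durand-Cartagena, "Metric and geometric relaxations of self-contracted curves," *Journal of Optimization Theory and Applications*, vol. 182, pp. 81–109, 2019.

[18] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, Germany, 1998.

[19] G. Alberti and L. Ambrosio, "A geometrical approach to monotone functions in $\mathbb R^n$," *Mathematische Zeitschrift*, vol. 230, pp. 259–316, 1999.

[20] D. Turaev, "Maps close to identity and universal maps in the Newhouse domain," *Communications in Mathematical Physics*, vol. 335, pp. 1235–1277, 2015.

[21] S. Smale, "Diffeomorphisms of the 2-sphere," *Proceedings of the American Mathematical Society*, vol. 10, pp. 621–626, 1959.

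[22] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, vol. 16, pp. 531–547, 2005.

[23] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, "Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity," *Transactions of the American Mathematical Society*, vol. 362, pp. 3319–3363, 2010.

[24] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming*, vol. 195, pp. 553–603, 2022.
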